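\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\vectg}[1]{{\boldsymbol{#1}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\vb}{\vect{b}}
\newcommand{\vn}{\vect{n}}
\newcommand{\vq}{\vect{q}}
\newcommand{\vw}{\vect{w}}
\newcommand{\vz}{\vect{z}}
\newcommand{\qt}{\tilde{\vect{q}}}
\newcommand{\aT}{\vect{a}_{\mathrm{T}}}
\newcommand{\eR}{\vect{e}_{\mathrm{R}}}
\newcommand{\vgam}{\vectg{\gamma}}
\newcommand{\vsig}{\vectg{\sigma}}
\newcommand{\vnu}{\vectg{\nu}}
\newcommand{\vmu}{\vectg{\mu}}
\newcommand{\vom}{\vectg{\omega}}
\newcommand{\vxi}{\vectg{\xi}}
\newcommand{\vze}{\vectg{\zeta}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}

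\title{\LARGE \bf
Vision-based Multirotor Tracking of a Spherical Target\\
under Visibility Constraints: a Toroidal Funnel Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies how a multirotor with a body-fixed camera can track a sphere of unknown radius and unknown bounded acceleration without losing sight of it. The inputs are a nonnegative thrust and the angular velocity, with no prescribed limits. The attitude, a bearing-angle pair and its rate are measured exactly. We design a controller that confines a filtered error to a solid torus around the line of sight. For an arbitrarily narrow field of view, and from every collision-free state in which the center of the target is visible, it keeps the center visible, avoids collision and drives the tracking error to zero with bounded thrust. When the force needed for exact tracking is Lipschitz in time and stays away from zero, we also identify the threshold for bounded angular velocity. If the attitude dictated by this force keeps the target in view with a margin, the controller has bounded angular velocity, even while converging at a prescribed exponential rate. Beyond the threshold, the least steady-state error compatible with visibility and a large rate limit $\bar\omega$ is of order $\bar\omega^{-2}$, and the controller attains this order.
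\end{abstract}

\section{INTRODUCTION}
\label{sec:introduction}
Following a moving object with a camera is a basic task in aerial robotics, from inspection to filming. If the object is modeled as a sphere, each image provides a bearing to its center and an angle that measures its apparent size \cite{ning}. A multirotor, however, must tilt in order to accelerate, and a body-fixed camera tilts with it. The maneuvers that reduce the tracking error may therefore remove the target from the image.

Jacinto and Cunha \cite{jacinto} proposed an adaptive bearing-angle controller for a sphere of unknown radius and unknown constant acceleration. Their theorem regards the acceleration of the vehicle as a free input and gives convergence to a constant reference from some compact set of initial conditions. Collision avoidance is not part of its statement. The attitude loop and a correction for the field of view are added afterwards, and the theorem does not cover the resulting system.

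Other works address visibility directly. Almost global stabilization with visibility requirements has been obtained for a camera that moves freely on $SE(3)$ \cite{cunha}. For multirotors, control barrier functions have been used to enforce visibility \cite{zheng,trimarchi}. Such a safety filter needs its quadratic program to be feasible and does not by itself ensure convergence. Barrier Lyapunov functions have been applied to interception \cite{yang}, where the aim is to reach the target. The predictive controllers of \cite{qin,hong} respect actuator limits and have been flown, but they treat visibility as a soft constraint, and \cite{hong} notes that neither recursive feasibility nor capture is guaranteed. We are not aware of a result that gives visibility, collision avoidance and exact tracking for the underactuated vehicle from every admissible initial state.

Our main contribution is a result of this kind, with the sensing and the vehicle model of \cite{jacinto}, for exact measurements and unsaturated inputs. Using a different controller, Theorem~\ref{thm:main} strengthens the theorem of \cite{jacinto} as follows.
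\begin{itemize}
\item It includes the attitude kinematics, keeps the center of the target in view and excludes collision.
\item It holds from every collision-free initial state in which that center is visible.
\item It allows any bounded target acceleration, with unknown bound, and time-varying references. An exponential rate can be prescribed if growing gains are accepted.
\end{itemize}
The thrust is always bounded. The angular velocity is bounded under a regularity assumption and a geometric condition, and Theorem~\ref{thm:sharp} shows that no controller can improve the threshold in that condition. For constant accelerations and references that satisfy it, an adaptive tuning gives exact tracking with bounded gains as well.

The design builds on funnel and prescribed performance control \cite{ilchmann,bechlioulis}, which has been applied to quadrotors \cite{lapandic}. Funnels that shrink to zero \cite{lee}, their combination with internal models \cite{berger} and error-driven gain adaptation \cite{byrnes} are known. So are the ideas of keeping an error away from zero to cope with underactuation \cite{morin,karras} and of guiding a vehicle by a circulating vector field \cite{lawrence}. What we add is a toroidal funnel on which every commanded attitude sees the target, and a proof that, under the conditions above, the angular velocity stays bounded even if the torus collapses.

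Section~\ref{sec:preliminaries} fixes notation and Section~\ref{sec:problem} states the problem. The controller is derived and analyzed in Section~\ref{sec:design}. Section~\ref{sec:visibility} establishes the limits that visibility imposes on all controllers, Section~\ref{sec:example} evaluates the conditions on an example, and Section~\ref{sec:conclusion} concludes.

\section{PRELIMINARIES}
\label{sec:preliminaries}
We write $\norm{\cdot}$ for the Euclidean norm, $\vect{S}(\vect{x})\vect{y}=\vect{x}\times\vect{y}$, and $\vectg{\Pi}_{\vb}=\vect{I}_3-\vb\vb^\top$ for $\vb\in\mathbb{S}^2$. Further, $y_+=\max\{y,0\}$, $\sat$ is the projection of $\mathbb{R}$ onto $[-1,1]$, and $\vect{R}_y,\vect{R}_z$ are the elementary rotations. Differential relations hold almost everywhere. In proofs, the positive constants $c$, $C$ and those implied by $O(\cdot)$ may change from line to line and never depend on time.

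For orthogonal unit vectors $\vb(t)$ and $\vect{y}(t)$, let $\Omega_{\vect{y}}:=(\vb\times\vect{y})^\top\dot{\vect{y}}$. The frame $(\vb,\vect{y},\vb\times\vect{y})$ has angular velocity $\vb\times\dot\vb+\Omega_{\vect{y}}\vb$. The signed angle about $\vb$ from $\vect{y}$ to another such vector $\vect{y}'$ has derivative $\Omega_{\vect{y}'}-\Omega_{\vect{y}}$.

\begin{lemma}
\label{lem:comparison}
Let $\psi>0$ and $y\ge0$ be locally absolutely continuous on $[t_0,\infty)$, with $-k\psi\le\dot\psi\le0$ for some $k>0$, $\psi\to0$, and $y$ bounded. Suppose that
\begin{equation}
\iota\,\psi^j\dot y\le-cy+f,
\end{equation}
where $\iota\in\{-1,1\}$, $j\in\{1,2\}$, $c>0$, and $f\ge0$ is locally integrable. Then:

(a) if $f=O(\psi^i)$ with $i>0$, then $y=O(\psi^i)$;

(b) $\int_{t_0}^ty\le C+C\int_{t_0}^tf$ for all $t\ge t_0$.
\end{lemma}
\begin{proof}
(a) Let $f\le A\psi^i$. If $\iota=1$, then $v=y/\psi^i$ satisfies $\psi^j\dot v\le-cv/2+A$ for large $t$, so $v$ is bounded. If $\iota=-1$ and $y>2A\psi^i/c$ at some time, then from that time on $y$ increases and $\psi^j\dot y\ge cy/2$. This contradicts the boundedness of $y$.

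(b) For large $t$, $\frac{d}{dt}(\iota\psi^jy)\le-cy/2+f$. Integrate and use the boundedness of $\psi^jy$.
\end{proof}

\section{PROBLEM STATEMENT}
\label{sec:problem}
We first recall the vehicle and measurement models of \cite{jacinto}. We then describe the attitude relative to the line of sight and formulate the tracking problem.

\subsection{System Modeling}
A multirotor of mass $m$, with inertial position $\vect{p}_{\mathrm{B}}$ and attitude $\vect{R}\in SO(3)$, obeys
\begin{equation}
\ddot{\vect{p}}_{\mathrm{B}}=g\vect{e}_3-\frac{T}{m}\vz,\quad
\dot{\vect{R}}=\vect{R}\vect{S}(\vom),\quad \vz:=\vect{R}\vect{e}_3,
\label{eq:vehicle}
\end{equation}
where $g$ is the acceleration of gravity and $\vect{e}_3=[0,0,1]^\top$. The inputs are the thrust $T\ge0$ and the angular velocity $\vom$. The target has position $\vect{p}_{\mathrm{T}}$ and acceleration $\aT$.

\begin{assumption}
\label{as:target}
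The target is a sphere of constant radius $r>0$, and $\aT$ is measurable and bounded. The controller knows neither $r$ nor $\aT$, nor any bound on them.
\end{assumption}

\subsection{Target Image Features}
Let $\vect{p}:=\vect{p}_{\mathrm{T}}-\vect{p}_{\mathrm{B}}$ and $\vb:=\vect{p}/\norm{\vect{p}}$. If $\theta$ is the half-angle subtended by the sphere, then $x:=\sin\theta=r/\norm{\vect{p}}$. Define
\begin{equation}
\vq:=\frac{\vb}{x}=\frac{\vect{p}}{r},\qquad
\vw:=\dot\vq=\frac{\dot\vb}{x}-\frac{\dot x}{x^2}\vb .
\end{equation}
The vehicle is outside the target exactly when $\norm{\vq}>1$. In that case $\dot\vb=x\vectg{\Pi}_{\vb}\vw$ gives $\norm{\dot\vb}\le\norm{\vw}$.

\begin{assumption}
\label{as:sensing}
The camera is fixed at the origin of the body frame and looks along its first axis. The signals $\vect{R}$, $\vb$, $x$ and $\vw$ are measured exactly.
\end{assumption}

Introduce the azimuth $\alpha$ and elevation $\beta$ of the target by $\vect{R}^\top\vb=[\cos\beta\cos\alpha,\ \cos\beta\sin\alpha,\ \sin\beta]^\top$. The target is called \emph{visible} if
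\begin{equation}
|\alpha|\le\bar\alpha,\qquad |\vb^\top\vz|\le\cos\varphi,
\label{eq:fov}
\end{equation}
where $\bar\alpha\in(0,\pi)$ and $\varphi\in(0,\pi/2)$ are given. The second inequality is the vertical constraint of \cite{jacinto}. A state is \emph{admissible} if it satisfies \eqref{eq:fov} and $\norm{\vq}>1$. Its velocity is arbitrary.

\subsection{System Dynamics}
Set
\begin{equation}
\begin{aligned}
\kappa&:=\cot\varphi, & s&:=\frac{\tan\beta}{\kappa},\\
\vn&:=\frac{\vectg{\Pi}_{\vb}\vz}{\norm{\vectg{\Pi}_{\vb}\vz}}, & \tau&:=\frac{T\cos\beta}{m}.
\end{aligned}
\end{equation}
The vertical constraint becomes $|s|\le1$. Since $\vz=\cos\beta\,\vn+\sin\beta\,\vb$, the translational dynamics are
\begin{equation}
\dot\vq=\vw,\qquad r\dot\vw=\tau(\vn+\kappa s\vb)+\aT-g\vect{e}_3.
\label{eq:translation}
\end{equation}
The attitude factors as
\begin{equation}
\vect{R}=[\,\vb\ \ \ \vn\times\vb\ \ \ \vn\,]\,\vect{R}_y(\beta)\vect{R}_z(-\alpha),
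\label{eq:factor}
\end{equation}
because both sides agree on $\vect{e}_3$ and on $\vect{R}^\top\vb$. Differentiating,
\begin{equation*}
\vect{R}\vom=\vb\times\dot\vb+\Omega_{\vn}\vb+\dot\beta\,\vn\times\vb-\dot\alpha\,\vz .
\end{equation*}
The vectors $\vb$, $\vn\times\vb$ and $\vz$ are linearly independent. Hence the inputs
\begin{equation}
\begin{split}
T&=m\tau\sqrt{1+\kappa^2s^2},\\
\vect{R}\vom&=x\,\vb\times\vw+u_1\vb+\frac{\kappa u_2\,\vn\times\vb}{1+\kappa^2s^2}+k_\alpha\alpha\vz,
\end{split}
\label{eq:inputs}
\end{equation}
with $k_\alpha>0$, give
\begin{equation}
\Omega_{\vn}=u_1,\qquad\dot s=u_2,\qquad\dot\alpha=-k_\alpha\alpha .
\label{eq:attitude}
\end{equation}
It remains to choose $\tau\ge0$, $u_1$ and $u_2$.

\begin{assumption}
\label{as:reference}
The references $\vb^\ast(t)\in\mathbb{S}^2$ and $x^\ast(t)>0$ satisfy $\sup x^\ast<1$. The known curve $\vq^\ast:=\vb^\ast/x^\ast$ is $C^2$, and $\dot\vq^\ast$ and $\ddot\vq^\ast$ are bounded.
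\end{assumption}

Outside the unit ball, the maps $\vq\mapsto\vb$ and $\vq\mapsto x$ are $1$-Lipschitz. The bearing and size errors thus satisfy
\begin{equation}
\max\{\norm{\vb-\vb^\ast},\,|x-x^\ast|\}\le\norm{\vq-\vq^\ast}.
\label{eq:lipschitz}
\end{equation}

\begin{problem}
\label{prob}
Given an admissible initial state, find $T\ge0$ and $\vom$ such that

(P1) \eqref{eq:fov} holds for all $t\ge0$ and $\inf\norm{\vq}>1$;

(P2) $\vq-\vq^\ast\to\vect{0}$ and $\vw-\dot\vq^\ast\to\vect{0}$;

(P3) $T$ and $\vom$ are bounded.
\end{problem}

By \eqref{eq:translation}, motion along the reference requires $(T/m)\vz$ to equal
\begin{equation}
\vgam^\ast:=g\vect{e}_3-\aT+r\ddot\vq^\ast .
\end{equation}
We call the task \emph{regular} if $\vgam^\ast$ is Lipschitz in time and $\liminf_{t\to\infty}\norm{\vgam^\ast}>0$, and we then set
\begin{equation}
\Lambda:=\limsup_{t\to\infty}\frac{|\vb^{\ast\top}\vgam^\ast|}{\norm{\vgam^\ast}}.
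\end{equation}
For a constant reference, regularity means that the target has bounded jerk and eventually stays away from free fall.

\section{CONTROL DESIGN METHODOLOGY}
\label{sec:design}
The design starts by joining the measured initial state to the reference. Fix $t_1>0$ and a polar axis orthogonal to $\vb(0)$ and $\vb^\ast(t_1)$. Describe $\vq$ by $\ln(\norm{\vq}-1)$, longitude and latitude, which are regular coordinates at $\vq(0)$ and $\vq^\ast(t_1)$. On $[0,t_1]$, let $\vq_d$ be the curve whose coordinates are the cubic polynomials matching $(\vq(0),\vw(0))$ and $(\vq^\ast(t_1),\dot\vq^\ast(t_1))$. For $t\ge t_1$, let $\vq_d=\vq^\ast$. Then $\dot\vq_d$ is bounded and Lipschitz, and
\begin{equation}
d_0:=\inf\norm{\vq_d}-1>0 .
\end{equation}

With $\qt:=\vq-\vq_d$, introduce an integral state $\vxi$, a funnel width $\psi$ and a normalized error $\vsig$ by
\begin{equation}
\begin{gathered}
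\dot\vxi=\qt,\qquad\dot\psi=-\lambda_0\psi-\lambda_1k\norm{\qt},\\
\vsig:=(\dot{\qt}+2k\qt+k^2\vxi)/\psi .
\end{gathered}
\label{eq:filter}
\end{equation}
The parameters $k>0$, $\psi(0)=\psi_0>0$ and $\lambda_0,\lambda_1\ge0$ are chosen so that, with $E:=4+10\kappa$,
\begin{equation}
\lambda_0+6E\lambda_1<k/2,\qquad 6E\psi_0<kd_0 .
\label{eq:gains}
\end{equation}

A standard funnel would confine $\vsig$ to a ball. A continuous force field that points inward on the boundary of a ball vanishes somewhere, and there it defines no attitude. We use instead the cylindrical coordinates
\begin{equation}
\vsig=\kappa h\,\vb+\rho\,\vnu,\qquad\vnu\perp\vb,\quad\norm{\vnu}=1,
\label{eq:cylinder}
\end{equation}
and confine $\vsig$ to the solid torus
\begin{equation}
1<\rho<4,\qquad|h|<10,
\label{eq:torus}
\end{equation}
on which $\norm{\vsig}<E$. The desired value of $s$ is $-\sat h$, and that of $\vn$ is
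\begin{equation}
\begin{split}
\vn_d&:=\cos\chi\,\vnu+\sin\chi\,\vb\times\vnu,\\
\chi&:=\pi\min\{1,(\rho-2)_+\}.
\end{split}
\end{equation}
Thus $\vn_d=\vnu$ near the inner wall and $\vn_d=-\vnu$ near the outer wall, and in between $\vn_d$ circulates about the line of sight. Let $\vartheta$ be the signed angle about $\vb$ from $\vn_d$ to $\vn$, and define
\begin{equation}
\eR:=[\vartheta,\ s+\sat h]^\top,\qquad\epsilon:=\norm{\eR}.
\end{equation}
For $k_T,k_R>0$ and $F(y):=k_Ty_+/(1-y)$, the control law is
\begin{equation}
\begin{gathered}
\tau:=F(\rho-3)+F(2-\rho)+F(|h|-9),\\
\begin{bmatrix}u_1\\u_2\end{bmatrix}:=-K\eR,\qquad K:=\frac{k_R}{\psi^2(1-2\epsilon)} .
\end{gathered}
\label{eq:law}
\end{equation}
The last term of $\tau$ adds thrust when tilting to the edge of the image does not give enough force along $\vb$. The circulation of $\vn_d$ disposes of the surplus lateral force. The integrator starts from
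\begin{equation}
\vxi(0):=-\frac{\psi_0}{k^2}\Big(\frac72\vn(0)+\kappa s(0)\vb(0)\Big),
\label{eq:init}
\end{equation}
so that $\rho(0)=7/2$, $h(0)=-s(0)$ and $\eR(0)=\vect{0}$.

To obtain the error dynamics, let $\vgam:=g\vect{e}_3-\aT+r\ddot\vq_d$, which is bounded and equals $\vgam^\ast$ for $t>t_1$, and let
\begin{equation}
\vmu:=r\big(2k\dot{\qt}+k^2\qt-\dot\psi\vsig-\psi(\vb\times\dot\vb)\times\vsig\big).
\label{eq:mu}
\end{equation}
Differentiating \eqref{eq:cylinder} gives
\begin{equation*}
\dot\vsig=\kappa\dot h\vb+\dot\rho\vnu+\rho\Omega_{\vnu}\,\vb\times\vnu+(\vb\times\dot\vb)\times\vsig .
\end{equation*}
Together with \eqref{eq:translation} and \eqref{eq:filter}, this yields
\begin{equation}
\begin{split}
r\psi\dot\rho&=\tau\cos(\chi+\vartheta)+\vnu^\top(\vmu-\vgam),\\
r\psi\rho\,\Omega_{\vnu}&=\tau\sin(\chi+\vartheta)+(\vb\times\vnu)^\top(\vmu-\vgam),\\
r\psi\dot h&=\tau s+\kappa^{-1}\vb^\top(\vmu-\vgam).
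\end{split}
\label{eq:error}
\end{equation}
Since $\dot\vartheta=u_1-\Omega_{\vnu}-\dot\chi$ and $\dot s=u_2$, we also have
\begin{equation}
\begin{gathered}
\psi^2\dot\epsilon\le-\frac{k_R\epsilon}{1-2\epsilon}+\psi N,\\
N:=\psi\big(|\Omega_{\vnu}|+\pi|\dot\rho|+|\dot h|\big).
\end{gathered}
\label{eq:eps}
\end{equation}

\begin{theorem}
\label{thm:main}
Under Assumptions \ref{as:target}--\ref{as:reference}, apply the controller \eqref{eq:inputs}, \eqref{eq:filter}, \eqref{eq:law}, \eqref{eq:init} to the vehicle \eqref{eq:vehicle}, with any $k_T,k_R,k_\alpha>0$ and parameters satisfying \eqref{eq:gains}. From every admissible initial state there is a unique solution on $[0,\infty)$, and the following hold.

(i) (P1) is satisfied, $T$ is nonnegative and bounded, and
\begin{equation}
k\norm{\qt}\le6E\psi,\qquad\norm{\dot{\qt}}\le9E\psi\qquad\text{for all }t\ge0.
\label{eq:bounds}
\end{equation}

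(ii) If $\lambda_0+\lambda_1>0$, then (P2) is satisfied. If $\lambda_0>0$, the errors in (P2) are $O(e^{-\lambda_0t})$.

(iii) If the task is regular and $\Lambda<\cos\varphi$, then $\vom$ is bounded. The same is true if $\vgam^\ast\equiv\vect{0}$, or if $\inf\psi>0$.

(iv) Let $\aT$ and $\vq^\ast$ be constant, with $|\vb^{\ast\top}\vgam^\ast|<\norm{\vgam^\ast}\cos\varphi$, and let $\lambda_0=0<\lambda_1$. Then the gains $1/\psi$ and $K$ are bounded, $T\to m\norm{\vgam^\ast}$ and $\vom\to\vect{0}$.
\end{theorem}

\begin{proof}
The closed loop is defined on the open set given by \eqref{eq:torus} and
\begin{equation*}
\norm{\vq}>1,\quad|\alpha|<\pi,\quad|\beta|<\tfrac\pi2,\quad\psi>0,\quad\epsilon<\tfrac12 .
\end{equation*}
There it is locally bounded, measurable in time and locally Lipschitz in the state. The initial state lies in this set, so there is a unique maximal solution, on an interval $[0,t_m)$.

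\emph{Step 1: visibility and separation.}
By \eqref{eq:attitude}, $|\alpha|$ does not increase. Also $\dot s=-K(s+\sat h)$ with $K>0$, so $|s|\le1$ is preserved. Hence \eqref{eq:fov} holds on $[0,t_m)$.

Let $\vze_1:=(k\qt+k^2\vxi)/\psi$, $\vze_2:=k^2\vxi/\psi$ and $\ell:=-\dot\psi/\psi$. Then $\vze_1(0)=\vze_2(0)=\vsig(0)$ and
\begin{equation}
\begin{gathered}
\dot\vze_1=k(\vsig-\vze_1)+\ell\vze_1,\quad
\dot\vze_2=k(\vze_1-\vze_2)+\ell\vze_2,\\
k\qt/\psi=\vze_1-\vze_2,\quad
\dot{\qt}/\psi=\vsig-2\vze_1+\vze_2,\\
\ell=\lambda_0+\lambda_1\norm{\vze_1-\vze_2}.
\end{gathered}
\label{eq:zeta}
\end{equation}
As long as $\ell\le k/2$, the first line gives $\norm{\vze_1}\le2E$ and $\norm{\vze_2}\le4E$, so that $\ell\le\lambda_0+6E\lambda_1<k/2$. Since $\ell(0)=\lambda_0$, these bounds hold on $[0,t_m)$ by continuity. This proves \eqref{eq:bounds}, as well as
\begin{equation*}
\norm{\vq}\ge1+d_0-6E\psi_0/k>1,\qquad\psi\ge\psi_0e^{-kt/2}.
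\end{equation*}
With $W:=\sup\norm{\dot\vq_d}+9E\psi_0$, we also obtain
\begin{equation}
\norm{\dot\vb}\le\norm{\vw}\le W,\qquad\norm{\vmu}\le rE(25k+W)\psi .
\label{eq:mubound}
\end{equation}

\emph{Step 2: invariance of the torus.}
Let $y$ be any of $\rho-3$, $2-\rho$ and $|h|-9$. When $y>0$ we have, respectively, $\chi=\pi$, $\chi=0$ and $s\sgn h\le-1/2$. Since $\cos\vartheta>1/2$ and $\tau\ge F(y)$, \eqref{eq:error} gives
\begin{equation}
r\psi\dot y\le-\tfrac12F(y)+\bar\kappa\norm{\vmu-\vgam}\quad\text{when }y>0,
\label{eq:wall}
\end{equation}
where $\bar\kappa:=\max\{1,1/\kappa\}$. The last term is at most
\begin{equation}
D:=\bar\kappa\big(\sup\norm{\vgam}+rE(25k+W)\psi_0\big).
\label{eq:D}
\end{equation}
Initially $F(y)\le k_T$, so $F(y)\le\bar F:=\max\{k_T,2D\}$ throughout. Thus $(\rho,h)$ stays in a compact subset of \eqref{eq:torus}. At most two terms of $\tau$ are nonzero, so $\tau\le2\bar F$. By \eqref{eq:inputs} and \eqref{eq:error},
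\begin{equation}
T\le\frac{2m\bar F}{\sin\varphi},\qquad N\le M:=\frac{6(2\bar F+D)}{r}.
\label{eq:M}
\end{equation}
Now \eqref{eq:eps} and $\epsilon(0)=0$ imply
\begin{equation}
\frac{k_R\epsilon}{1-2\epsilon}\le\psi_0M,\qquad\text{that is,}\qquad K\epsilon\le\frac{\psi_0M}{\psi^2}.
\label{eq:Keps}
\end{equation}
If $t_m$ were finite, the solution would remain in a compact subset of its domain, contrary to maximality. Hence $t_m=\infty$ and (i) holds.

\emph{Step 3: convergence.}
If $\lambda_0>0$, use $\psi\le\psi_0e^{-\lambda_0t}$ in \eqref{eq:bounds}. If $\lambda_1>0$, then $\lambda_1k\int_0^\infty\norm{\qt}\le\psi_0$. Both $\dot{\qt}$ and $\ddot{\qt}$ are bounded, so Barbalat's lemma gives $\qt\to\vect{0}$ and then $\dot{\qt}\to\vect{0}$. This proves (ii).

\emph{Step 4: reduction of (iii).}
From \eqref{eq:inputs},
\begin{equation}
\norm{\vom}\le W+\pi k_\alpha+(1+\kappa)K\epsilon .
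\label{eq:omega}
\end{equation}
If $\inf\psi>0$, this is bounded by \eqref{eq:Keps}. We therefore assume $\psi\to0$ in Steps 4--6, and must show that $\epsilon=O(\psi^2)$. By \eqref{eq:eps} and Lemma~\ref{lem:comparison}(a), it suffices to show that $N=O(\psi)$. The bound $N\le M$ already gives $\epsilon=O(\psi)$ in the same way.

If $\vgam^\ast\equiv\vect{0}$, then \eqref{eq:wall} and \eqref{eq:mubound} give $r\psi\frac{d}{dt}y_+\le-k_Ty_+/2+C\psi$ for $t>t_1$. So $y_+=O(\psi)$ for each of the three choices of $y$. Hence $\tau=O(\psi)$, and $N=O(\psi)$ by \eqref{eq:error}.

\emph{Step 5: the circulation stops.}
Let the task be regular with $\Lambda<\cos\varphi$. All statements in Steps 5 and 6 refer to sufficiently large $t$. Define
\begin{equation*}
G:=\norm{\vectg{\Pi}_{\vb}\vgam},\quad
\Gamma:=\vb^\top\vgam/\kappa,\quad
\vn_\gamma:=\vectg{\Pi}_{\vb}\vgam/G .
\end{equation*}
Fix $c_1\in(\Lambda,\cos\varphi)$. Since $\vb-\vb^\ast\to\vect{0}$, we have $|\vb^\top\vgam|\le c_1\norm{\vgam}$. Hence, for some $c_0>0$,
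\begin{equation}
G-|\Gamma|\ge\norm{\vgam}\Big(\sqrt{1-c_1^2}-c_1\tan\varphi\Big)\ge c_0 .
\label{eq:margin}
\end{equation}
Put
\begin{equation}
f:=\epsilon+\norm{\vmu}+\psi\big(\norm{\dot\vgam}+\norm{\dot\vb}\big)=O(\psi).
\label{eq:f}
\end{equation}
The quantities $\psi\dot G$, $\psi\dot\Gamma$ and $\psi\Omega_{\vn_\gamma}$ are $O(f)$. Let $\eta$ be a continuous determination of the signed angle about $\vb$ from $\vn_\gamma$ to $\vnu$. As $\tau$ is bounded, \eqref{eq:error} becomes
\begin{equation}
\begin{split}
r\psi\dot\rho&=\tau\cos\chi-G\cos\eta+O(f),\\
r\psi\rho\dot\eta&=\tau\sin\chi+G\sin\eta+O(f),\\
r\psi\dot h&=-\tau\sat h-\Gamma+O(f).
\end{split}
\label{eq:reduced}
\end{equation}
Consider the function $V:=|h|+\rho\cos\eta$. If $V\ge5$, then $|h|>1$, and \eqref{eq:margin}--\eqref{eq:reduced} give
\begin{equation}
\begin{split}
r\psi\dot V={}&-\tau\big(1-\cos(\chi+\eta)\big)\\
&-G-\Gamma\sgn h+O(f)\le-c_0/2 .
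\end{split}
\end{equation}
Therefore $V\le5$ after a finite time, and then $|h|<9$. From that time on the last term of $\tau$ vanishes. With $U(\rho):=F(\rho-3)-F(2-\rho)$, this means
\begin{equation}
\tau=|U(\rho)|,\quad\tau\cos\chi=-U(\rho),\quad\tau\sin\chi=0 .
\label{eq:nospin}
\end{equation}

\emph{Step 6: a cascade of scalar inequalities.}
By \eqref{eq:nospin}, $r\psi\rho\dot\eta=G\sin\eta+O(f)$. So $\cos\eta$ strictly decreases whenever $|\cos\eta|\le1/2$, and it eventually has a constant sign $\varsigma\in\{-1,1\}$. Let $y_1\in[0,\pi/2]$ be the distance from $\eta$ to $\pi\mathbb{Z}$. Then $r\psi\rho\dot y_1=\varsigma G\sin y_1+O(f)$, whence
\begin{equation}
-\varsigma\,\psi\dot y_1\le-cy_1+Cf .
\label{eq:y1}
\end{equation}

Next, set
\begin{equation*}
\bar\rho:=\frac52-\varsigma\Big(\frac12+\frac{G}{k_T+G}\Big),\qquad y_2:=|\rho-\bar\rho| .
\end{equation*}
Then $U(\bar\rho)=-\varsigma G$, $\psi\dot{\bar\rho}=O(f)$, and
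\begin{equation}
r\psi\dot\rho=-\big(U(\rho)-U(\bar\rho)\big)+O(f+y_1).
\label{eq:rho}
\end{equation}
The point $\bar\rho$ stays in a compact subset of $(1,2)\cup(3,4)$. The function $U$ is nondecreasing and locally Lipschitz on $(1,4)$, with slope at least $k_T$ outside $[2,3]$. Together with Step~2, this gives $cy_2\le|U(\rho)-U(\bar\rho)|\le Cy_2$. Hence $\tau=G+O(y_2)$ and
\begin{equation}
\psi\dot y_2\le-cy_2+C(f+y_1).
\label{eq:y2}
\end{equation}

Finally, set $\bar h:=-\Gamma/G$ and $y_3:=|h-\bar h|$. Then $\psi\dot{\bar h}=O(f)$ and
\begin{equation}
r\psi\dot h=-G(\sat h-\bar h)+O(f+y_2).
\label{eq:h}
\end{equation}
By \eqref{eq:margin}, $\bar h$ stays in a compact subset of $(-1,1)$. Since $|h|<10$, we have $cy_3\le|\sat h-\bar h|\le y_3$, and so
\begin{equation}
\psi\dot y_3\le-cy_3+C(f+y_2).
\label{eq:y3}
\end{equation}

Let $Y:=y_1+y_2+y_3$. The equation for $\eta$, together with \eqref{eq:rho} and \eqref{eq:h}, shows that
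\begin{equation}
N\le C(Y+f).
\label{eq:N}
\end{equation}
Lemma~\ref{lem:comparison}(a), which covers both signs in \eqref{eq:y1}, applies in turn to \eqref{eq:y1}, \eqref{eq:y2} and \eqref{eq:y3} and gives $Y=O(\psi)$. Hence $N=O(\psi)$, which proves (iii).

\emph{Step 7: bounded gains.}
Under the hypotheses of (iv), the task is regular and $\Lambda<\cos\varphi$. Suppose that $\psi\to0$, so that Steps 5 and 6 apply on some interval $[t_0,\infty)$ with $t_0>t_1$. Write $I[y]:=\int_{t_0}^ty$ and
\begin{equation*}
Z:=(\norm{\dot{\qt}}+k\norm{\qt})/\psi,\qquad X:=Y+f+Z .
\end{equation*}
On this interval $\vgam$ is constant and $\vw=\dot{\qt}$. Therefore $\norm{\dot\vb}$, $\norm{\vb-\vb^\ast}$, $|\dot\psi|$ and $\norm{\vmu}$ are all $O(\psi Z)$, and $f\le\epsilon+C\psi Z$.

Lemma~\ref{lem:comparison}(b), applied to \eqref{eq:y1}, \eqref{eq:y2} and \eqref{eq:y3}, gives $I[Y]\le C+CI[f]$. Applied to \eqref{eq:eps} with \eqref{eq:N}, it gives $I[\epsilon]\le C+CI[\psi(Y+f)]$. Thus
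\begin{equation}
I[Y+f]\le C+CI[\psi X].
\label{eq:fast}
\end{equation}
The vector $\kappa\bar h\vb+\varsigma\bar\rho\,\vn_\gamma$ is a smooth function of $\vb$ near $\vb^\ast$ and differs from $\vsig$ by $O(Y)$. Its value $\vsig^\ast$ at $\vb^\ast$ is a constant vector, and $\norm{\vsig-\vsig^\ast}\le C(Y+\psi Z)$. Hence
\begin{equation*}
I_0:=I[\norm{\vsig-\vsig^\ast}]\le C+CI[\psi X].
\end{equation*}
For $I_i:=I[\norm{\vze_i-\vsig^\ast}]$, $i=1,2$, \eqref{eq:zeta} gives
\begin{equation*}
\begin{gathered}
kI_1\le C+kI_0+2EI[\ell],\quad kI_2\le C+kI_1+4EI[\ell],\\
I[\ell]\le\lambda_1(I_1+I_2).
\end{gathered}
\end{equation*}
So $(k-8E\lambda_1)(I_1+I_2)\le C+2kI_0$, where $k-8E\lambda_1>k/3$ by \eqref{eq:gains}. Moreover, $I[Z]\le I_0+3I_1+2I_2$ by \eqref{eq:zeta}. Combining these bounds with \eqref{eq:fast},
\begin{equation*}
I[X]\le C+CI[\psi X]\qquad\text{for all }t\ge t_0 .
\end{equation*}
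As $C\psi\le1/2$ eventually, $X$ is integrable on $[t_0,\infty)$. So is $\ell\le\lambda_1Z$, which contradicts $\psi\to0$. Therefore $\inf\psi>0$, and $K$ is bounded by \eqref{eq:Keps}.

For $t>t_1$ the closed loop is now autonomous, and its state stays in a compact subset of its domain. Hence $\ddot{\qt}$ and $\dot{\vect{R}}$ are Lipschitz in time. By (ii) and Barbalat's lemma, $r\ddot{\qt}=(T/m)\vz-\vgam^\ast\to\vect{0}$. Thus $T\to m\norm{\vgam^\ast}$ and $\vz$ converges. Since $\vb\to\vb^\ast$ and $\alpha\to0$, \eqref{eq:factor} shows that $\vect{R}$ converges. Barbalat's lemma then gives $\vom\to\vect{0}$.
\end{proof}

\begin{remark}
For a constant reference with $x^\ast\in(0,1)$, the errors considered in \cite{jacinto} are $\vb-\vb^\ast$, $x-x^\ast$, and the difference between $\vw$ and a continuous function of $(\vb,x)$ that vanishes at the reference. By (i) and (ii), all three tend to zero, with bounded vehicle acceleration, from every admissible state. The theorem asserts convergence, not Lyapunov stability of an equilibrium of the controller. The path $\vq_d$ is selected from the initial measurement, so there is no conflict with the topological obstruction of \cite{bhat}.
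\end{remark}

\begin{remark}
Any rate $\lambda_0$ is allowed by \eqref{eq:gains} if $k$ is large enough. With $\lambda_0>0$ the gains grow without bound, so the tuning in (iv), or a constant $\psi$, is the natural choice for a real sensor. The input bounds depend on the initial state and on the target. For the thrust this is unavoidable, since under any fixed limit a sufficiently fast approach ends in collision.
\end{remark}

\section{Target Visibility Constraints}
\label{sec:visibility}
The previous section obtained a bounded angular velocity when $\Lambda<\cos\varphi$. We now show that this threshold applies to every controller. The comparison is with all measurable inputs with locally integrable $T\ge0$, including those computed from $r$ and the future motion of the target.

For a given admissible initial state, let $\mathcal{E}(\bar\omega)$ be the infimum of $\limsup_{t\to\infty}\norm{\vq-\vq^\ast}$ over all such inputs that satisfy (P1) and $\norm{\vom}\le\bar\omega$.

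\begin{theorem}
\label{thm:sharp}
Let Assumptions \ref{as:target}--\ref{as:reference} hold, let the task be regular, and fix an admissible initial state.

(i) Problem~\ref{prob} has a solution with $\limsup_{t\to\infty}|\vb^\top\vz|<\cos\varphi$ if and only if $\Lambda<\cos\varphi$. In that case the controller of Theorem~\ref{thm:main} with $\lambda_0+\lambda_1>0$ provides one.

(ii) If $\Lambda>\cos\varphi$, Problem~\ref{prob} has no solution. Moreover, there are $c,C>0$ such that, for all large $\bar\omega$,
\begin{equation}
c\,\bar\omega^{-2}\le\mathcal{E}(\bar\omega)\le C\,\bar\omega^{-2}.
\label{eq:order}
\end{equation}
The controller of Theorem~\ref{thm:main} with a suitable constant $\psi$ achieves the upper bound, with a thrust bound independent of $\bar\omega$.
\end{theorem}

\begin{proof}
Let $L>0$ be a Lipschitz constant of $\vgam^\ast$, and let $\norm{\vgam^\ast}\ge\gamma_0>0$ for large $t$. Put $\vz^\ast:=\vgam^\ast/\norm{\vgam^\ast}$ and $\vect{d}:=\vq-\vq^\ast$.

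Consider an input with $\norm{\vom}\le\bar\omega$ and a large time $t$ at which the angle between $\vz$ and $\vz^\ast$ is at least $2\Delta$, where $0<\Delta<\pi/2$. For
\begin{equation*}
\delta:=\min\Big\{\frac{\Delta}{\bar\omega},\ \frac{\gamma_0\sin\Delta}{2L}\Big\},
\end{equation*}
equation \eqref{eq:translation} gives
\begin{multline*}
r\big(\vect{d}(t+\delta)-2\vect{d}(t)+\vect{d}(t-\delta)\big)\\
=\int_{-\delta}^{\delta}(\delta-|v|)\Big(\frac Tm\vz-\vgam^\ast\Big)(t+v)\,dv .
\end{multline*}
Since $T\ge0$ and $\norm{\dot\vz}\le\bar\omega$, the integral of the thrust term lies in the closed convex cone of half-angle $\Delta$ about $\vz(t)$. The distance from $\delta^2\vgam^\ast(t)$ to this cone is at least $\delta^2\gamma_0\sin\Delta$. The weighted integral of $\vgam^\ast$ differs from $\delta^2\vgam^\ast(t)$ by at most $L\delta^3$. Therefore
\begin{equation}
\max_{|v|\le\delta}\norm{\vect{d}(t+v)}\ge\frac{\gamma_0\sin\Delta}{8r}\,\delta^2 .
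\label{eq:lower}
\end{equation}

For a solution of Problem~\ref{prob}, $\vect{d}\to\vect{0}$, so \eqref{eq:lower} fails at all large times for each fixed $\Delta$. Hence $\vz-\vz^\ast\to\vect{0}$ and, by \eqref{eq:lipschitz},
\begin{equation*}
\limsup_{t\to\infty}|\vb^\top\vz|=\Lambda .
\end{equation*}
Together with Theorem~\ref{thm:main}, this proves (i) and the first claim of (ii).

For the lower bound in \eqref{eq:order}, take $\Delta:=(\Lambda-\cos\varphi)/4$. If $\limsup\norm{\vect{d}}\ge\Delta$, the bound holds for $\bar\omega\ge1$ with $c=\Delta$. Otherwise there are arbitrarily large times at which $\norm{\vb-\vb^\ast}\le\Delta$ and $|\vb^{\ast\top}\vz^\ast|\ge\Lambda-\Delta$. At these times \eqref{eq:fov} gives
\begin{equation*}
\norm{\vz-\vz^\ast}\ge|\vb^\top\vz^\ast|-|\vb^\top\vz|\ge2\Delta .
\end{equation*}
The angle between $\vz$ and $\vz^\ast$ is then at least $2\Delta$, and \eqref{eq:lower} applies with $\delta=\Delta/\bar\omega$ when $\bar\omega$ is large.

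For the upper bound, fix $\vq_d$, $k_T$, $k_R$ and $k_\alpha$, and take $\lambda_0=\lambda_1=0$ and $k=1/\psi_0$. Then \eqref{eq:gains} holds for small $\psi_0$. Since $k\psi_0=1$, the constants $W$, $D$, $\bar F$ and $M$ stay bounded as $\psi_0\to0$, and so does the thrust bound in \eqref{eq:M}. By \eqref{eq:Keps} and \eqref{eq:omega}, $\norm{\vom}\le C_1/\psi_0$ with $C_1$ independent of $\psi_0$. By \eqref{eq:bounds}, $\norm{\qt}\le6E\psi_0^2$. The choice $\psi_0=C_1/\bar\omega$ completes the proof.
\end{proof}

\begin{remark}
When $\Lambda=\cos\varphi$, every solution of Problem~\ref{prob} must bring the target arbitrarily close to the edge of the image. Theorem~\ref{thm:main} still gives (P1), (P2) and a bounded thrust. We do not decide whether $\vom$ can also be kept bounded in this case.
\end{remark}

\section{Numerical Example}
\label{sec:example}
To illustrate the hypotheses, we evaluate them on the scenario of \cite{jacinto}. The numbers follow from the formulas above, and no simulation is reported. The data are $r=0.25$~m, $\varphi=75^\circ$, $\vb^\ast\approx[-1,0.001,0]^\top$, $x^\ast=0.125$, $\aT=[-0.01,0.01,0]^\top$~m/s$^2$, $\vq(0)=[12,0.4,3.2]^\top$ and $\vw(0)=\vect{0}$.

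With $\vect{R}(0)=\vect{I}_3$ and $\bar\alpha\ge2^\circ$ the initial state is admissible, since $\vb^\top\vz\approx0.2575<\cos\varphi\approx0.2588$. The norm of $\vq_d$ decreases monotonically to $8$, so $d_0=7$, and $E\approx6.68$. The choice $k=1$, $\psi_0=0.1$, $\lambda_0=0$, $\lambda_1=0.01$ satisfies \eqref{eq:gains}. As $\Lambda\approx10^{-3}$, Theorem~\ref{thm:main}(iv) applies. The vehicle converges to the reference with bounded gains, keeps the center of the target in view, and stays more than $3.9$ radii away from it.

Suppose instead that the target has a constant acceleration parallel to a horizontal $\vb^\ast$. Then $\Lambda<\cos\varphi$ exactly when $\norm{\aT}<g\cot\varphi\approx2.63$~m/s$^2$. The same controller solves Problem~\ref{prob} for every such acceleration, and no input solves it when $\norm{\aT}>g\cot\varphi$.

\section{CONCLUSION}
\label{sec:conclusion}
Confining a filtered error to a torus around the line of sight lets a multirotor track a sphere of unknown size and unknown bounded acceleration from every admissible state, without collision and with the center of the sphere always in view. For regular tasks, exact tracking is achieved with bounded inputs when $\Lambda<\cos\varphi$. When $\Lambda>\cos\varphi$ this is impossible, and the controller attains the best order of accuracy for large rate limits. The analysis assumes exact measurements and unsaturated thrust and rate inputs. Measurement noise, prescribed actuator limits and the boundary case $\Lambda=\cos\varphi$ are left for future work.

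\end{document}
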